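\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ed}{d_{\mathrm{eff}}^{\gamma}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator*{\argmin}{argmin}

\title{Is Cauchy--Schwarz Enough for Subsampled Newton Methods\\
in High Dimensions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang and Zhang showed that the number of samples needed by a
subsampled Newton method is governed by the effective dimension $\ed$
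rather than the number of features. Their proof depends on the
intrinsic-dimension matrix Bernstein inequality, and through it on
Lieb's concavity theorem. We give a short self-contained proof of their
theorem, with the same sample complexity and convergence rates. Its
tools are Parseval's identity and the inequalities of Cauchy--Schwarz,
Jensen and Markov. By symmetry, a low power of the Hessian error depends
only weakly on any one sample, and this bounds each power in terms of
the preceding one. The distributed and proximal versions of the theorem
follow in a few more lines.
\end{abstract}

\section{Introduction}

Given data $x_1,\dots,x_n\in\RB^d$, convex twice differentiable losses
$l_1,\dots,l_n$, and a parameter $\gamma>0$, consider the problem
\begin{equation}\label{eq:problem}
\min_{w\in\RB^d}\; F(w):=\frac1n\sum_{j=1}^n l_j(x_j^Tw)
+\frac{\gamma}{2}\|w\|_2^2 .
\end{equation}
A Newton step for \eqref{eq:problem} solves a linear system whose matrix
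involves all $n$ data points. The Sub-Sampled Newton (SSN) method keeps
the exact gradient but builds this matrix from $s\ll n$ random points
\cite{byrd,roosta,xu}.

A guarantee that asks for $s\ge d$ says nothing when $d$ is as large as
$n$. Li, Wang and Zhang \cite{lwz} proved that
$O\big(\mu^\gamma\ed\,\varepsilon^{-2}\log(\ed/\delta)\big)$ uniform
samples suffice. Here $\ed$ is the effective dimension, $\mu^\gamma$ the
ridge coherence, $\varepsilon$ the contraction factor, and $\delta$ the
failure probability. The dimension $d$ does not occur, even inside the
logarithm.

The hard step is to show that the subsampled Hessian is spectrally close
to the true one. For this step \cite{lwz} refers to Cohen, Musco and
Musco \cite{cmm}. They in turn apply the intrinsic-dimension matrix
Bernstein inequality \cite{minsker,tropp15}, whose proof uses Lieb's
concavity theorem.

\subsection{Our contributions}

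This chain of references suggests a question:
\begin{center}
\emph{How much matrix analysis does the effective-dimension bound
really need?}
\end{center}
We show that basic linear algebra is enough. The normalized Hessian
error is an average $Z=\frac1s\sum_iX_i$ of i.i.d.\ centered matrices.
By symmetry,
\[
\E\|Z^{j+1}\|_F^2=\E\tr\big(Z^{j+1}X_1Z^{j}\big).
\]
The right side would vanish if the two powers of $Z$ were independent of
$X_1$. They nearly are: at most a fraction $j/s$ of the mean square of
$Z^j$ depends on the first sample. Cauchy--Schwarz turns this into a
recursion in $j$, and Markov's inequality completes the argument.
\begin{itemize}
\item Section~\ref{sec:ssn} states the main result of \cite{lwz}, their
Theorems 1--3, with an explicit constant. It also compares our proof
with the known ones and identifies the ideas we borrow.
\item Section~\ref{sec:dist} treats the distributed method GIANT.
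\item Section~\ref{sec:sspn} treats non-smooth regularization.
\end{itemize}
Appendices~\ref{ap:sampling} and~\ref{ap:ssn} contain the entire proof
of the main result. No proof in this paper relies on a cited result.

\section{Notation and Preliminary}

\paragraph{Basic matrix notation.}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms,
$\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite
order. A positive definite $H$ has extreme eigenvalues
$\sigma_{\min}(H)$ and $\sigma_{\max}(H)$, and defines the norm
$\|x\|_H=\|H^{1/2}x\|_2$. The number of nonzero entries of a vector
$\alpha$ is $\nnz(\alpha)$, and $[n]=\{1,\dots,n\}$.

\paragraph{Gradient and Hessian.}
At an iterate $w_t$, let $A_t\in\RB^{n\times d}$ have rows $a_j^T$,
where $a_j=\sqrt{l_j''(x_j^Tw_t)}\,x_j$. Put
\[
g_t=\nabla F(w_t),\qquad
H_t=\nabla^2F(w_t)=\tfrac1nA_t^TA_t+\gamma I,\qquad
\kappa_t=\frac{\sigma_{\max}(H_t)}{\sigma_{\min}(H_t)} .
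\]
The error is $\Delta_t=w_t-w^\star$, where $w^\star$ is the unique
minimizer. We assume $A_t\ne0$, since otherwise there is nothing to
sample.

\paragraph{Ridge leverage scores, effective dimension and coherence.}
For the matrix $A_t$, these are respectively
\[
\tau_j=a_j^T(A_t^TA_t+n\gamma I)^{-1}a_j=\tfrac1n\,a_j^TH_t^{-1}a_j,
\qquad \ed=\sum_{j=1}^n\tau_j,
\qquad \mu^\gamma=\frac{n}{\ed}\max_j\tau_j .
\]

\paragraph{Logarithms.}
We use $\Log x=\max\{1,\lceil\ln x\rceil\}$, which is at most $2\ln x$
for $x\ge2$. Remark~\ref{rem:log} shows that such a truncation is also
needed in the statements of \cite{lwz}.

\section{Sub-Sampled Newton (SSN)}\label{sec:ssn}

\subsection{Algorithm description}

Draw indices $J_1,\dots,J_s$ independently from a distribution $(p_j)$
on $[n]$. The SSN step is
\begin{equation}\label{eq:ssn}
\tH_t=\frac1s\sum_{i=1}^s\frac{a_{J_i}a_{J_i}^T}{n\,p_{J_i}}+\gamma I,
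\qquad
w_{t+1}=w_t-\tH_t^{-1}g_t .
\end{equation}
\emph{Ridge leverage score sampling} takes $p_j=\tau_j/\ed$.
\emph{Uniform sampling} takes $p_j=1/n$. In the uniform case we also
allow the indices to form a uniformly random $s$-element subset of
$[n]$, as both versions appear in \cite{lwz}.

\subsection{Convergence bounds}

Fix $\varepsilon,\delta\in(0,1)$. The required sample size is
\begin{equation}\label{eq:size}
s\;\ge\;\frac{100\,\mu^\gamma\ed}{\varepsilon^2}\,
\Log\frac{\ed}{\delta}.
\end{equation}

\paragraph{Bound for quadratic loss.}
If the losses are quadratic, then $A_t$, $H_t$ and $\kappa_t=\kappa$ do
not depend on $t$. The sample is drawn once and used in every iteration.

\begin{theorem}[Global Convergence]\label{thm:global}
Suppose that the losses are quadratic, the sampling is uniform, and
\eqref{eq:size} holds. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:global}
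\|\Delta_t\|_2\le\varepsilon^t\sqrt{\kappa}\,\|\Delta_0\|_2
\qquad\text{for all $t\ge0$ and all $w_0$.}
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{ap:ssn}. \end{proof}

\paragraph{Bound for non-quadratic loss.}
For general losses the bound concerns one step from a given point $w_t$.
As in the proof in \cite{lwz}, the matrix $A_t$, which determines the
sample size, is regarded as fixed when the sample is drawn.

\begin{assump}\label{as:lip}
For all $w,w'$ we have
$\|\nabla^2F(w)-\nabla^2F(w')\|_2\le L\|w-w'\|_2$.
\end{assump}

\begin{theorem}[Local Convergence]\label{thm:local}
Suppose that Assumption~\ref{as:lip} holds, the sampling is uniform, and
\eqref{eq:size} holds at $w_t$. Then, with probability at least
$1-\delta$,
\begin{equation}\label{eq:local}
\|\Delta_{t+1}\|_2\le\varepsilon\sqrt{\kappa_t}\,\|\Delta_t\|_2
+\frac{L}{\sigma_{\min}(H_t)}\|\Delta_t\|_2^2 .
\end{equation}
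\end{theorem}

\begin{theorem}\label{thm:ridge}
Under ridge leverage score sampling, Theorems~\ref{thm:global}
and~\ref{thm:local} hold with the factor $\mu^\gamma$ deleted from
\eqref{eq:size}.
\end{theorem}
\begin{proof} Both theorems are proved in Appendix~\ref{ap:ssn}.
\end{proof}

\begin{remark}\label{rem:log}
Whatever the constant in \eqref{eq:size}, $\Log$ cannot be replaced by
$\ln$. Take quadratic losses with $d=1$, $n=2$, $\gamma=1$, $a_1=0$ and
$a_2=\sqrt2$. Then $\ed=\frac12$, so the condition with $\ln$ would
allow $s=1$ for $\delta$ close to $\frac12$. But with one uniform sample
each step multiplies the error by $-1$ or by $\frac13$, and
\eqref{eq:global} fails for $\varepsilon<\frac14$.
\end{remark}

\subsection{Comparison with prior work}

The theorems are due to \cite{lwz}, and the concentration bound behind
them (Lemma~\ref{lem:spectral}) is known. Our contribution is the proof.

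The standard proof of that bound \cite{minsker,tropp15} needs Lieb's
theorem, estimates for matrix exponentials and logarithms, and a
modified Laplace transform that removes the factor $d$. Martinez-Taboada
and Ramdas \cite{mr} recently simplified the last of these steps, but
their Bennett and Bernstein bounds still use Lieb's theorem.

There are well-known ways to avoid Lieb's theorem. Ahlswede and Winter
\cite{aw} and Oliveira \cite{oliveira} use the Golden--Thompson
inequality. Rudelson \cite{rudelson} and Tropp \cite{tropp16} symmetrize,
apply a matrix Khintchine inequality, and then control the resulting
random variance. Mackey et al.\ \cite{mackey} combine exchangeable pairs
with a mean value trace inequality derived from the generalized Klein
inequality. Each of these routes needs a trace inequality to handle
products of noncommuting matrices. Our proof needs none, because it
never changes the order of a product. It also treats the upper and lower
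spectral bounds together. Replacing $d$ by $\ed$ takes no extra
argument: the recursion just starts at $Z$ instead of $I$.

The closest work regards a random matrix as a multiplication operator
and bounds it on functions of low degree. Bandeira, Kunisky,
Nizi\'c-Nikolac, Pesenti and Wang \cite{fock} develop this method on
Fock spaces and strengthen the noncommutative Khintchine inequality; see
also Basu, Kothari and Midha \cite{syk}. Heidary \cite{heidary} analyzes
sparse embeddings by splitting such an operator into parts that raise,
preserve and lower the degree, and summing over words in these parts. We
claim no credit for the low-degree viewpoint, and the three terms in our
identity \eqref{eq:three} are analogous to those three parts. Our
simplification is to use permutation symmetry first, which replaces the
whole sum by one summand. A single conditional expectation then does the
work of the graded space and its ladder operators. The cost is that the
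summands must be identically distributed, as they are in SSN, and that
our constant is larger than Bernstein's inequality would give.

The other ingredients are classical, and we include their proofs.
Lemma~\ref{lem:influence} is the bound of total influence by degree
\cite[Chapter~8]{odonnell}. The reduction from subsets to independent
samples goes back to Hoeffding \cite{hoeffding}; see \cite{gn} for
matrices. Appendix~\ref{ap:ssn} is the usual perturbation analysis of a
Newton step, in the spirit of \cite{roosta,pw}. It replaces the
auxiliary quadratic function of \cite{lwz} and the lemma imported there
from \cite{giant}.

\section{Distributed Newton-Type Method}\label{sec:dist}

\subsection{Algorithm description}

GIANT \cite{giant} partitions the data uniformly at random into $m$
blocks of size $s=n/m$. Let $\tH_{t,i}$ be the matrix in \eqref{eq:ssn}
built from block $i$, with $p_j=1/n$. The update is
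\[
w_{t+1}=w_t-\frac1m\sum_{i=1}^m\tH_{t,i}^{-1}g_t .
\]

\subsection{Convergence bounds}

The first-order errors of the blocks cancel in the average, as observed
in \cite{giant,lwz}. This saves a factor $1/\varepsilon$ and gives
Theorems 4 and 5 of \cite{lwz}.

\begin{theorem}\label{thm:giant}
Theorems~\ref{thm:global} and~\ref{thm:local} hold for GIANT with
\eqref{eq:size} replaced by
\[
s\;\ge\;\frac{100\,\mu^\gamma\ed}{\varepsilon}\,\Log\frac{m\,\ed}{\delta}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{ap:giant}. \end{proof}

\section{Sub-Sampled Proximal Newton (SSPN)}\label{sec:sspn}

\subsection{Algorithm description}

Let $r:\RB^d\to\RB$ be convex, and let $w^\star$ now denote the
minimizer of $F+r$. SSPN is the proximal Newton method \cite{lss} run
with the matrix $\tH_t$ of \eqref{eq:ssn}:
\[
w_{t+1}=\argmin_{w}\;g_t^T(w-w_t)+\tfrac12\|w-w_t\|_{\tH_t}^2+r(w).
\]

\subsection{Convergence bounds}

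The following is Theorem 6 of \cite{lwz}.

\begin{theorem}\label{thm:sspn}
The conclusions of Theorems~\ref{thm:global}--\ref{thm:ridge} remain
true for SSPN, with unchanged sample sizes.
\end{theorem}
\begin{proof} See Appendix~\ref{ap:sspn}. \end{proof}

\section{Conclusion}

The effective-dimension guarantees for SSN, GIANT and SSPN all follow
from one recursion for the powers of the normalized Hessian error. The
recursion holds because a symmetric function of low degree depends
little on any single sample. Its growth factor determines the sample
size, and its initial value puts $\ed$ inside the logarithm.

\appendix

\section{Random Sampling for Matrix Approximation}\label{ap:sampling}

We drop the subscript $t$ and set
\[
Z=H^{-1/2}(\tH-H)H^{-1/2},\qquad R=\max_j\,\tau_j/p_j .
\]
Thus $R=\mu^\gamma\ed$ for uniform sampling and $R=\ed$ for ridge
leverage score sampling. An index with $p_j=0$ has $a_j=0$ and is
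ignored. Until Lemma~\ref{lem:spectral}, the indices $J_1,\dots,J_s$ are
independent.

\paragraph{Normalization.}
Put
\[
v_j=\frac{H^{-1/2}a_j}{\sqrt{np_j}},\qquad
M=\sum_jp_jv_jv_j^T=I-\gamma H^{-1},\qquad
X_i=v_{J_i}v_{J_i}^T-M .
\]
Then $Z=\frac1s\sum_iX_i$, $\|v_j\|_2^2=\tau_j/p_j\le R$, and
$\tr M=\ed$. The matrices $v_jv_j^T$ and their mean $M$ lie between $0$
and $RI$, and $\E X_1^2=\sum_jp_j\|v_j\|_2^2\,v_jv_j^T-M^2$. Hence
\begin{equation}\label{eq:X}
\E X_1=0,\qquad \|X_1\|_2\le R,\qquad \E X_1^2\preceq RM\preceq RI .
\end{equation}

\paragraph{Powers of the error.}
For matrix-valued functions $P,Q$ of $(J_1,\dots,J_s)$, define
\[
\langle P,Q\rangle=\E\tr(P^TQ),\qquad
\tn{P}^2=\langle P,P\rangle=\E\|P\|_F^2 .
\]
Let $\E_i$ denote the average over $J_i$ with the other indices held
fixed.

\begin{lemma}[Influence of One Sample]\label{lem:influence}
Suppose that $P$ is invariant under permutations of $J_1,\dots,J_s$ and
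is a sum of terms that each depend on at most $k$ of them. Then
\[
\tn{\E_1P}\le\tn{P}\qquad\text{and}\qquad
\tn{P-\E_1P}\le\sqrt{k/s}\;\tn{P}.
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis $\chi_0=1,\chi_1,\chi_2,\dots$ of the real
functions of one random index, and expand
$P=\sum_\alpha C_\alpha\prod_{i=1}^s\chi_{\alpha_i}(J_i)$ with constant
matrices $C_\alpha$. The products are orthonormal. Expanding each term
of $P$ in its own variables shows that only $\alpha$ with
$\nnz(\alpha)\le k$ occur. The operator $\E_i$ deletes exactly the
summands with $\alpha_i\ne0$, which gives the first claim. By symmetry
and Parseval's identity,
\[
s\,\tn{P-\E_1P}^2=\sum_{i=1}^s\tn{P-\E_iP}^2
=\sum_\alpha\nnz(\alpha)\,\|C_\alpha\|_F^2\le k\,\tn{P}^2 . \qedhere
\]
\end{proof}

\begin{lemma}[Moment Bound]\label{lem:moment}
If $k\ge1$ is an integer and $s\ge kR$, then
$\E\|Z\|_2^{2k}\le\ed\,(9kR/s)^k$.
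\end{lemma}

\begin{proof}
Let $1\le j<k$, $P=Z^j$ and $Q=Z^{j+1}$. Both are sums of products of at
most $k$ of the $X_i$, so Lemma~\ref{lem:influence} applies to them.
Write $P=P_0+P_1$ with $P_0=\E_1P$, and likewise $Q=Q_0+Q_1$. Since
$(P_0,Q_0)$ is independent of $X_1$, \eqref{eq:X} gives
\[
\langle Q_0,X_1P_0\rangle=0,\qquad
\tn{X_1P_0}^2=\langle P_0,(\E X_1^2)P_0\rangle\le R\,\tn{P}^2,
\]
and in the same way $\tn{X_1Q_0}^2\le R\,\tn{Q}^2$. By symmetry,
$\langle Q,X_iP\rangle$ is the same for every $i$. Therefore
\begin{align}
\tn{Q}^2&=\langle Q,ZP\rangle=\langle Q,X_1P\rangle\notag\\
&=\langle Q_1,X_1P_0\rangle+\langle X_1Q_0,P_1\rangle
+\langle Q_1,X_1P_1\rangle\label{eq:three}\\
&\le\Big(\sqrt{kR/s}+\sqrt{kR/s}+kR/s\Big)\,\tn{P}\,\tn{Q}.\notag
\end{align}
The last line applies Cauchy--Schwarz and Lemma~\ref{lem:influence} to
each term, with $\|X_1\|_2\le R$ in the third. As $kR/s\le1$, we obtain
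\[
\tn{Z^{j+1}}^2\le(9kR/s)\,\tn{Z^j}^2 .
\]
The recursion starts at $\tn{Z}^2=\frac1s\tr\E X_1^2\le\ed R/s$, so
$\tn{Z^k}^2\le\ed\,(9kR/s)^k$. Finally, $Z$ is a symmetric matrix, so
$\|Z\|_2^{2k}=\|Z^k\|_2^2\le\|Z^k\|_F^2$.
\end{proof}

\begin{lemma}[Spectral Approximation]\label{lem:spectral}
Let $\eta,\delta\in(0,1)$ and $s\ge25R\,\eta^{-2}\Log(\ed/\delta)$. Then
$\|Z\|_2\le\eta$ with probability at least $1-\delta$. This holds both
for independent indices and for a uniformly random $s$-element subset.
\end{lemma}

\begin{proof}
Take $k=\Log(\ed/\delta)$. For independent indices, Markov's inequality
and Lemma~\ref{lem:moment} give
\[
\mathbb{P}\big(\|Z\|_2>\eta\big)
\le\ed\Big(\frac{9kR}{s\eta^2}\Big)^k
\le\ed\Big(\frac{9}{25}\Big)^k\le\ed\,e^{-k}\le\delta .
\]

For subsets, draw independent uniform $J_1,\dots,J_s$, and then choose
$\mathcal S$ uniformly among the $s$-element subsets of $[n]$ that
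contain them all. The joint law is invariant under relabeling $[n]$. So
$\mathcal S$ is uniform, and given $\mathcal S$ each $J_i$ is uniform on
$\mathcal S$. The error matrix built from $\mathcal S$ is therefore
$\E[Z\mid\mathcal S]$. By Jensen's inequality it also satisfies the
bound of Lemma~\ref{lem:moment}, and the same display applies.
\end{proof}

\section{Convergence of Sub-Sampled Newton}\label{ap:ssn}

\begin{proof}[Proof of Theorems~\ref{thm:global}--\ref{thm:ridge}]
Write $H=H_t$ and $\tH=\tH_t$. Under either sampling scheme,
Lemma~\ref{lem:spectral} gives $\|Z\|_2\le\varepsilon/2$ with
probability at least $1-\delta$. We work on this event, where also
$\|(I+Z)^{-1}\|_2\le2$.

By Assumption~\ref{as:lip}, the Taylor remainder
\begin{equation}\label{eq:taylor}
\xi:=H\Delta_t-g_t+\nabla F(w^\star)
=\int_0^1\big[H-\nabla^2F(w_t-u\Delta_t)\big]\Delta_t\,du
\end{equation}
satisfies $\|\xi\|_2\le\frac L2\|\Delta_t\|_2^2$. Since
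$\nabla F(w^\star)=0$, the update \eqref{eq:ssn} reads
$\tH\Delta_{t+1}=(\tH-H)\Delta_t+\xi$, that is,
\[
H^{1/2}\Delta_{t+1}=(I+Z)^{-1}\big(ZH^{1/2}\Delta_t+H^{-1/2}\xi\big).
\]
Taking norms gives
\begin{equation}\label{eq:step}
\|\Delta_{t+1}\|_H\le\varepsilon\,\|\Delta_t\|_H
+\frac{L}{\sqrt{\sigma_{\min}(H)}}\,\|\Delta_t\|_2^2 .
\end{equation}
The comparison
$\sigma_{\min}(H)\|x\|_2^2\le\|x\|_H^2\le\sigma_{\max}(H)\|x\|_2^2$
turns \eqref{eq:step} into \eqref{eq:local}.

For quadratic losses we may take $L=0$, and $H$ and $Z$ depend on
neither $t$ nor $w_0$. On the same event, \eqref{eq:step} then gives
$\|\Delta_t\|_H\le\varepsilon^t\|\Delta_0\|_H$ for all $t$ and $w_0$.
The norm comparison yields \eqref{eq:global}.
\end{proof}

\section{Convergence of GIANT}\label{ap:giant}

\begin{proof}[Proof of Theorem~\ref{thm:giant}]
Let $Z_i=H^{-1/2}(\tH_{t,i}-H)H^{-1/2}$. Each block is a uniform
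$s$-element subset. By Lemma~\ref{lem:spectral} and a union bound, with
probability at least $1-\delta$ we have
$\|Z_i\|_2\le\sqrt\varepsilon/2$ for all $i$. The blocks partition the
data, so $\sum_iZ_i=0$. The identity
$(I+Z_i)^{-1}=I-Z_i+Z_i^2(I+Z_i)^{-1}$ then gives
\[
B:=\frac1m\sum_{i=1}^m(I+Z_i)^{-1}
=I+\frac1m\sum_{i=1}^mZ_i^2(I+Z_i)^{-1}.
\]
Hence $\|B\|_2\le2$ and $\|I-B\|_2\le\varepsilon$. With $\xi$ as in
\eqref{eq:taylor}, the GIANT update is
\[
H^{1/2}\Delta_{t+1}=(I-B)H^{1/2}\Delta_t+BH^{-1/2}\xi .
\]
This implies \eqref{eq:step}, and we conclude as in
Appendix~\ref{ap:ssn}.
\end{proof}

\section{Convergence of SSPN}\label{ap:sspn}

\begin{proof}[Proof of Theorem~\ref{thm:sspn}]
Work again on the event $\|Z\|_2\le\varepsilon/2$. By optimality,
$y=-g_t-\tH(\Delta_{t+1}-\Delta_t)$ is a subgradient of $r$ at
$w_{t+1}$, and $y^\star=-\nabla F(w^\star)$ is a subgradient of $r$ at
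$w^\star$. Adding the two subgradient inequalities gives
$\Delta_{t+1}^T(y-y^\star)\ge0$. With $\xi$ as in \eqref{eq:taylor},
this says
\[
\Delta_{t+1}^T\tH\Delta_{t+1}
\le\Delta_{t+1}^T\big[(\tH-H)\Delta_t+\xi\big].
\]
The left side is at least $\frac12\|\Delta_{t+1}\|_H^2$. The right side
is at most
$\|\Delta_{t+1}\|_H\big(\frac\varepsilon2\|\Delta_t\|_H
+\|H^{-1/2}\xi\|_2\big)$.
This implies \eqref{eq:step}, and we conclude as in
Appendix~\ref{ap:ssn}.
\end{proof}

\end{document}
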